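# A Short Proof of Digit Stability for Stationary Iterative Methods Using a Rounded Signed-Digit Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, McInerney, Davis, and Constantinides gave a formula for the number of leading signed digits that stop changing in a stationary iterative method once two successive approximants agree in $D$ digits. Their theorem does not say which of an approximant's many encodings is meant, and we show that it is false if the encoding is arbitrary. We give a short, self-contained proof of the theorem, with the same digit count, for an explicit encoding: each digit is chosen by rounding, and is copied once an error bound has fallen below half a unit in its place. The setting is theirs: exact iteration, maximally redundant digits in any radix, an iteration matrix of infinity-norm below one, and approximants and solution of magnitude below one. The proof consists of a geometric series, a rounding inequality, and one induction.

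## 1 Introduction & Motivation

An iterative solver that works from the most-significant digit (MSD) downward can save time by not regenerating digits that will never change. Numerical convergence alone does not provide such digits. Consider the iteration

$$x^{(k+1)}=\tfrac12x^{(k)}+\tfrac{33}{128},\qquad x^{(0)}=\tfrac{29}{64},$$

whose limit is $33/64$. In the middle column of Table 1, the first two approximants agree in four digits, all of which then change. The right column encodes the same values using the digits $\{-1,0,1\}$, and there a growing prefix stays fixed.

| $k$ | Ordinary binary | Round-and-copy |
|---|---|---|
| 0 | $0.01110100$ | $0.100\bar10100$ |
| 1 | $0.01111100$ | $0.\mathbf{100}00\bar100$ |
| 2 | $0.10000000$ | $0.\mathbf{1000}0000$ |
| 3 | $0.10000010$ | $0.\mathbf{10000}010$ |
| 4 | $0.10000011$ | $0.\mathbf{100001}0\bar1$ |

**Table 1.** Two encodings of one run, with $\bar1=-1$. The right column follows Definition 3, with ties rounded toward zero. Bold digits are locked.

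Li et al. [1, Theorem 1] quantified this growth for stationary methods with iteration matrix $\boldsymbol G$ satisfying $q=\|\boldsymbol G\|_\infty<1$. Suppose that approximants $\hat k-1$ and $\hat k$ share $D$ radix-$r$ MSDs. Their theorem states that every approximant $k\ge\hat k$ has

$$\psi^{(k)}=D+\left\lfloor\log_r\frac{1-q}{2q^{\,k-\hat k+1}}\right\rfloor-1\tag{1}$$

stable MSDs, and that the exact solution is consistent with them.

Both columns of Table 1 are valid signed-digit encodings, so this statement needs a choice of encoding. The meaningful assertion is that the approximants *can be encoded* so that it holds. McInerney [2] adopted this reading in later work, and left the construction of such encodings open.

This article contributes the following:

- A short proof of the theorem of Li et al., with their hypotheses and the count (1), for an explicit encoding. The encoding uses only $q$ and the approximants computed so far, and works for all $\hat k$ and $D$ at once.
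- A counterexample showing that the theorem fails for arbitrary encodings, however large $D$ is.
- A comparison with the earlier arguments in [1] and [2].

## 2 Background

### 2.1 Signed Digits and Selection by Rounding

Signed-digit representations go back to Avizienis [3]. Their redundancy allows a digit to be chosen from an approximation of the number being encoded. Choosing the nearest admissible digit is the selection principle of Ercegovac's E-method [4].

The same freedom is standard in exact real arithmetic. Wiesnet and Köpp [5] use it to turn a sequence with a known modulus of convergence into a binary signed-digit stream for its limit. Pauly and Ziegler [6, Proposition 13] construct binary signed-digit expansions whose prefixes also serve for all nearby numbers. Lemma 1 below is a version of this familiar idea, and we claim no novelty for it. We use it to encode all of the approximants together while retaining the count (1).

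### 2.2 Digit Stability in Iterative Methods

The proof in [1] passes through three lemmas: a representation interval, a residue bound obtained from a Neumann series for the inverse of the system matrix, and an analysis of digit perturbations. McInerney [2] proposed a shorter replacement for the last of these, based on Fejér monotonicity. Section 5.2 explains why neither argument establishes stability as written.

Our definitions of stability and consistency come from [1]. Our error bound is the usual *a posteriori* estimate from Banach's fixed-point theorem [7]. Every step is proved below, and no result from these works is assumed.

## 3 Preliminaries & Notation

Fix an integer radix $r\ge2$ and the digit set $S=\{-(r-1),\dots,r-1\}$. A prefix $d_1\cdots d_n$ has value $\sum_{i=1}^n d_ir^{-i}$. The empty prefix has value $0$.

A stationary method for the $N$-dimensional system $\boldsymbol A\boldsymbol x=\boldsymbol b$ computes

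$$\boldsymbol x^{(k+1)}=\boldsymbol G\boldsymbol x^{(k)}+\boldsymbol M^{-1}\boldsymbol b,\qquad \boldsymbol G=\boldsymbol I-\boldsymbol M^{-1}\boldsymbol A,$$

with $\boldsymbol M$ nonsingular. As in the analysis of [1], the iteration is exact and $q=\|\boldsymbol G\|_\infty<1$. We take $q>0$ so that (1) is defined. The approximants converge to the solution $\boldsymbol x^*$, which we also write as $\boldsymbol x^{(\infty)}$. A subscript $j$ selects an element of a vector.

Following the range convention of [1], the approximants and $\boldsymbol x^*$ lie in $(-1,1)^N$.

## 4 Digit Stability Inference

The argument has three steps:

1. **Lemma 1:** A digit chosen by rounding one number also serves for every number within half a unit of it that fitted the preceding digits.
2. **Lemma 2:** Once the error bound is below half a unit, such a digit can therefore be copied forever.
3. **Theorem 1:** Agreement in $D$ MSDs puts the error bound below half a unit in position $\psi^{(k)}$.

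**Definition 1 (Digit stability).** The $n$ MSDs of $x_j^{(k)}$ are *stable* if they are also the $n$ MSDs of $x_j^{(\ell)}$ for every integer $\ell>k$.

**Definition 2 (Consistency and encoding).** A real number $y$ is *consistent* with an $n$-digit prefix of value $p$ if $|y-p|<r^{-n}$. A digit sequence *encodes* $y$ if $y$ is consistent with each of its prefixes.

The digits of an encoding sum to $y$. Any finite string, padded with zeros, encodes its value, because its digits after position $n$ contribute less than $\sum_{i>n}(r-1)r^{-i}=r^{-n}$ in magnitude.

For $k\ge1$, put

$$\varepsilon^{(k)}=\frac{q}{1-q}\left\|\boldsymbol x^{(k)}-\boldsymbol x^{(k-1)}\right\|_\infty .$$

Each difference of successive approximants is $\boldsymbol G$ times the previous one. Since $q+q^2+\cdots=q/(1-q)$, it follows that

$$\varepsilon^{(k+1)}\le q\,\varepsilon^{(k)}\qquad\text{and}\qquad\left\|\boldsymbol x^{(\ell)}-\boldsymbol x^{(k)}\right\|_\infty\le\varepsilon^{(k)}\quad(k\le\ell\le\infty).\tag{2}$$

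**Definition 3 (Round-and-copy encoding).** Position $n\ge 0$ is *locked at* $k\ge1$ if $\varepsilon^{(k)}<\frac12r^{-n}$. Nothing is locked before $k=1$. The digits of $x_j^{(k)}$ are produced for $n=1,2,\dots$ as follows.

- If position $n$ was locked at $k-1$, *copy* the $n$th digit of $x_j^{(k-1)}$.
- Otherwise, *round*: take a member of $S$ nearest to $r^n\big(x_j^{(k)}-p\big)$, where $p$ is the value of the $n-1$ digits already produced. Ties may be broken either way.

If a position is locked at $k$, then so is every earlier position. By (2), it also remains locked at every later approximant, so locked digits never change. What needs proof is that, despite the copying, the digits still encode the approximants and are consistent with the solution.

**Lemma 1 (Rounding).** *Let $y$ be consistent with an $(n-1)$-digit prefix of value $p$, and let $|x-y|<\frac12r^{-n}$. If $d$ is a member of $S$ nearest to $r^n(x-p)$, then $y$ is consistent with the prefix extended by $d$.*

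*Proof.* Put $t=r^n(x-p)$ and $u=r^n(y-p)$, so that $|u|<r$ and $|u-t|<\frac12$. We must show that $|u-d|<1$. If $d=r-1$, then $u<r=d+1$. Otherwise $d+1\in S$, so $t\le d+\frac12$, and again $u<d+1$. By symmetry, $u>d-1$. ∎

**Lemma 2 (Safe copying).** *Let $k,n\ge0$ be integers and let $k\le\ell\le\infty$. If $\ell=k$, or if position $n$ is locked at $k$, then $x_j^{(\ell)}$ is consistent with the first $n$ digits produced for $x_j^{(k)}$.*

*Proof.* We use induction on $k+n$. For $n=0$, the claim is the assumption $|x_j^{(\ell)}|<1$. Let $n\ge1$.

If the $n$th digit was copied, then position $n$ was locked at $k-1$, and all of the first $n$ digits are those of $x_j^{(k-1)}$. The claim for $(k-1,n)$ applies.

If it was rounded, the claim for $(k,n-1)$ shows that $x_j^{(\ell)}$ is consistent with the first $n-1$ digits. Moreover, $|x_j^{(k)}-x_j^{(\ell)}|<\frac12r^{-n}$, trivially if $\ell=k$ and by (2) if position $n$ is locked at $k$. Apply Lemma 1 with $x=x_j^{(k)}$ and $y=x_j^{(\ell)}$. ∎

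It remains to count the locked positions.

**Theorem 1 (Digit stability under round-and-copy encoding).** *Let $0<q=\|\boldsymbol G\|_\infty<1$, and let the approximants and $\boldsymbol x^*$ lie in $(-1,1)^N$. Then Definition 3 encodes every approximant exactly.*

*Suppose further that, for every $j$, the elements $x_j^{(\hat k-1)}$ and $x_j^{(\hat k)}$ share at least $D$ MSDs, in this or any other encoding. Then, for all $k\ge\hat k$ and all $j$, the $\psi^{(k)}$ MSDs that Definition 3 assigns to $x_j^{(k)}$ are stable, and $x_j^*$ is consistent with them. Here $\psi^{(k)}$ is given by (1), and nothing is asserted when $\psi^{(k)}\le0$.*

*Proof.* Exactness is Lemma 2 with $\ell=k$.

Two numbers consistent with the same $D$-digit prefix differ by less than $2r^{-D}$. Hence (2), (1), and $r\ge2$ give, in turn,

$$\varepsilon^{(k)}<\frac{2q^{\,k-\hat k+1}}{1-q}\,r^{-D}\le r^{-\psi^{(k)}-1}\le\tfrac12\,r^{-\psi^{(k)}}.\tag{3}$$

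The first $\psi^{(k)}$ positions are thus locked at $k$, so their digits are copied into every later approximant. Lemma 2 with $\ell=\infty$ shows that $x_j^*$ is consistent with them. ∎

Inequality (3) explains the final $-1$ in (1): it pays for the half unit that rounding requires. Several further facts can be read from the proof.

- *Finite strings stay finite.* If an approximant's element is a multiple of $r^{-L}$, then for $n\ge L$ it differs from its $n$-digit prefix by a multiple of $r^{-n}$ smaller than $r^{-n}$. It therefore equals that prefix, and all digits after position $L$ are zero.
- *The bound $\varepsilon^{(k)}$ need not be evaluated.* Lemma 2 uses only that the locked positions form an initial segment and satisfy $\varepsilon^{(k)}<\frac12r^{-n}$. A solver may instead lock nothing before $\hat k$, re-encode approximant $\hat k$ by rounding, and lock the first $\psi^{(k)}$ positions at each $k\ge\hat k$.
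- *Linearity is used only to obtain (2).* Theorem 1 therefore also holds for iterations of any map with infinity-norm Lipschitz constant $q\in(0,1)$, provided that the approximants and their limit lie in $(-1,1)^N$.
- *The case $q=0$ is covered as well.* Every position is then locked at $k=1$, and Lemma 2 gives the conclusion for prefixes of every length.

## 5 Evaluation

### 5.1 The Encoding Must Be Chosen

Theorem 1 specifies an encoding, whereas the statement in [1] does not. The following generalization of Table 1 shows that such a qualification is unavoidable.

**Proposition 1 (Failure for arbitrary encodings).** *Let $r=2$ and $D\ge3$. There is a scalar iteration satisfying the assumptions of Section 3, with $q=\frac12$, whose approximants $0$ and $1$ have encodings sharing $D$ MSDs with the following property. However later approximants are encoded, the first digit of approximant $1$ is not stable, and $x^*$ is not consistent with it. For this iteration, (1) with $\hat k=1$ gives $\psi^{(1)}=D-2\ge1$.*

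*Proof.* Put $h=2^{-D-2}$ and iterate $x^{(k+1)}=\frac12x^{(k)}+\frac14+\frac h2$ from $x^{(0)}=\frac12-3h$. Then

$$x^*=\tfrac12+h,\qquad x^{(k)}=x^*-2^{2-k}h .$$

The encodings

$$x^{(0)}=0.0\underbrace{1\cdots1}_{D-1}01,\qquad x^{(1)}=0.0\underbrace{1\cdots1}_{D-1}11$$

share $D$ MSDs. Both $x^*$ and $x^{(3)}=\frac12+\frac h2$ exceed $\frac12$. Hence $x^*$ is not consistent with the first digit $0$, and no encoding of $x^{(3)}$ begins with that digit. The value of $\psi^{(1)}$ follows by substitution. ∎

The assumption $|x_j^*|<1$ is also necessary. A prefix of length $n$ has magnitude at most $1-r^{-n}$, so any number consistent with it has magnitude below one.

### 5.2 Comparison with Earlier Arguments

The perturbation argument of [1, Lemma 3] changes one leading digit and concludes that the value has moved too far from $x_j^*$. It does not account for compensating changes in later digits, which is what happens in Proposition 1.

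The shorter argument of [2, Theorem 1] concerns a single prefix length $D$. It asserts that, if the distances $\|\boldsymbol x^{(k)}-\boldsymbol x^*\|_\infty$ never increase and one of them is below $r^{-D}$, then some encoding keeps $D$ MSDs fixed from that approximant onward. Its proof centers the representation interval on the whole approximant rather than on its prefix, and the statement itself fails. For $D\ge1$, take

$$x^{(k)}=\left(\tfrac12-\left(-\tfrac34\right)^{k+1}\right)r^{-D},\qquad x^*=\tfrac12r^{-D}.$$

The distances decrease from $\frac34r^{-D}$, and the first two approximants are $\frac54r^{-D}$ and $-\frac1{16}r^{-D}$. A common $D$-digit prefix would have value $mr^{-D}$ for an integer $m$ within distance one of both $\frac54$ and $-\frac1{16}$. There is no such integer.

Table 2 summarizes the three arguments. The simplification in ours comes from (2), which bounds the distance from an approximant to itself, to its successors, and to the solution in the same way. One induction then proves that the encodings are exact, that copying is safe, and that the solution is consistent.

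| | Li et al. [1] | McInerney [2] | This article |
|---|---|---|---|
| Error estimate | Neumann series and residue recurrence | Fejér monotonicity | One geometric series |
| Digit argument | Perturbed intervals | Interval containment | Rounding and one induction |
| Encoding | Unspecified | Asserted to exist | Explicit |
| Count (1) | Stated; false for arbitrary encodings | Not treated | Proved for that encoding |

**Table 2.** Arguments for digit stability.

## 6 Conclusion & Future Work

Under the assumptions of Section 3, the digit count of Li et al. is attained by a simple rule: round each digit, and copy it once the error bound is below half a unit in its place. Proposition 1 shows that the count cannot be guaranteed for arbitrary encodings.

Our rule rounds the exact value of each approximant. Online arithmetic operators select digits from truncated estimates, and we make no claim about the digits produced by the hardware of [1]. Determining which online selection functions leave enough margin for safe copying is a natural next step.

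## References

[1] H. Li, I. McInerney, J. J. Davis, and G. A. Constantinides, "Digit stability inference for iterative methods using redundant number representation," *IEEE Transactions on Computers*, vol. 70, no. 7, pp. 1074–1080, 2021. arXiv:2006.09427.

[2] I. McInerney, "Conditions for digit stability in iterative methods using the redundant number representation," arXiv:2205.03507, 2022.

[3] A. Avizienis, "Signed-digit number representations for fast parallel arithmetic," *IRE Transactions on Electronic Computers*, vol. EC-10, no. 3, pp. 389–400, 1961.

[4] M. D. Ercegovac, "A general hardware-oriented method for evaluation of functions and computations in a digital computer," *IEEE Transactions on Computers*, vol. C-26, no. 7, pp. 667–680, 1977.

[5] F. Wiesnet and N. Köpp, "Limits of real numbers in the binary signed digit representation," *Logical Methods in Computer Science*, vol. 18, no. 3, 2022. arXiv:2103.15702.

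[6] A. Pauly and M. Ziegler, "Relative computability and uniform continuity of relations," arXiv:1105.3050, 2011.

[7] S. Banach, "Sur les opérations dans les ensembles abstraits et leur application aux équations intégrales," *Fundamenta Mathematicae*, vol. 3, pp. 133–181, 1922.
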